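\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rext}{r_{\mathrm{ext}}}
\newcommand{\rtyp}{r_{\mathrm{typ}}}
\newcommand{\cc}{\mathsf{c}}

\begin{document}

\title{How large a perturbation can a May-Wigner system absorb?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the basin of attraction of a stable point of $N$ ODEs whose non-linear part is a real Gaussian polynomial, independent of the linear part, in the limit $N\to\infty$. By the basin we mean the initial conditions that return to the stable point without leaving a ball of fixed radius $R\ge1$. For any bounded, uniformly stable linear part, we prove that the distance to the boundary of the basin is $A^{-1/2}$, where $A$ is the maximal transient amplification, up to factors controlled by an averaged susceptibility and by the norm of the linear part. For the May-Wigner model at a small distance $\eps$ from instability we find the exact threshold exponents. With a quadratic leading non-linearity, the smallest perturbation that escapes has size of order $\eps$. A perturbation in a random direction has a sharp threshold, of order $\eps^{1/4}$. The known resilience gap, of order $\eps^{1/2}$, therefore governs neither. For a normal matrix with the same eigenvalues the two thresholds become $(\log1/\eps)^{-1/2}$ and $1$. We obtain the corresponding laws for a leading non-linearity of every degree.
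\end{abstract}

\maketitle

Linear stability says that a complex system recovers from an infinitesimal perturbation. In applications one needs to know how large a perturbation it recovers from. In hydrodynamics this is the problem of the threshold amplitude, and it has long been linked to transient growth of the linearized flow \cite{TTRD,BT}. For large random systems the linear side is well developed. May located the instability \cite{May}, and later work described the reactivity \cite{NC,TA,Grela}, the averaged relaxation \cite{CM,EKR,TNV} and the amplified directions \cite{BO}. Much less is known about the basin of attraction.

Two proposals have been made. Grela \cite{Grela} hypothesized, from a two-dimensional example, that the degrees of freedom of a matrix other than its eigenvalues drive both the transient amplification and the shrinkage of the basin; see also \cite{AC}. He distinguished extreme from typical initial conditions, and introduced ensembles in which the eigenvalues are frozen while the non-orthogonality matrix $T_0$ of the Schur form is varied. Belga Fedeli, Fyodorov and Ipsen \cite{BFI} added Gaussian higher-order terms to May's model and counted the equilibria, in the spirit of \cite{FK}. They found a \textit{resilience gap}: no other equilibrium lies within a radius $r_*$ of the stable one. They suggested that $r_*$ is also the scale of the displacements that the system tolerates, and left the dynamics open. For related models, mean-field calculations have since shown that equilibria need not describe the chaotic attractor \cite{FPRU}.

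In this paper we solve the threshold problem, up to constant factors, for the polynomial version of the model of \cite{BFI} near the instability and for its normal counterpart. We also prove a quantitative form of Grela's hypothesis for a general linear part. The main difficulty is that the most dangerous perturbation may be tuned to the realization of the non-linearity, so mean-field theory does not apply to it. We overcome this with a bound on tree diagrams that holds for all initial conditions at once.

\subsection{Stability beyond linearization}

We consider the system
\begin{equation}\label{ode}
\frac{dx}{dt}=Mx+g(x),\qquad g(x)=\sum_{k=p}^{P}\sigma_k\,G^{(k)}(x,\dots,x),\qquad x\in\R^N .
\end{equation}
The degrees $2\le p\le P$ and the couplings $\sigma_p>0$, $\sigma_k\ge0$ are fixed. The tensors $G^{(k)}$ have one output index and $k$ input indices, and all their entries are independent $\mathcal N(0,1/N)$ variables. Thus
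\begin{equation}
\E\,g_i(x)g_j(y)=\frac{\delta_{ij}}{N}\,\xi(x\cdot y),\qquad \xi(q)=\sum_{k=p}^P\sigma_k^2q^k .
\end{equation}

Fix $R\ge1$. The \textit{basin} $\Omega_R$ is the set of initial conditions for which $|x(t)|<R$ for all $t\geq0$ and $x(t)\to0$. The \textit{extreme threshold} is
\begin{equation}
\rext=\sup\{r:\ |x_0|\le r\ \Rightarrow\ x_0\in\Omega_R\}.
\end{equation}
We count an exit from the ball of radius $R$ as a failure and do not follow the trajectory afterwards. This suits a Taylor expansion around a stable point. The radius $R$ may be arbitrarily large, and the constants in the threshold laws of Theorems \ref{thm2} and \ref{thm3} do not depend on it.

Throughout, $c$ and $K$ are positive constants that depend only on $p$, $P$ and the couplings, and may change from line to line. We write $a\asymp b$ for $cb\le a\le Kb$. ``With high probability'' (whp) means with probability tending to one as $N\to\infty$, all other parameters being fixed.

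\subsubsection{Amplification and susceptibility}

For now $M=M_N$ is a deterministic real matrix. We assume that it is bounded and uniformly stable: for some $m\ge1$ and $t_0>0$, and all large $N$,
\begin{equation}\label{stab}
\|M\|\le m,\qquad \|e^{t_0M}\|\le\tfrac12 .
\end{equation}
Then $\|e^{tM}\|\le K_0e^{-\delta_0t}$ with $K_0,\delta_0>0$ independent of $N$. We attach two numbers to $M$:
\begin{equation}
A=\max_{t\ge0}\|e^{tM}\|^2,\qquad \chi=\int_0^\infty\!\!\int_0^\infty|\Gamma(t,s)|\,dt\,ds,\qquad\text{where}\quad \Gamma(t,s)=\frac1N\Tr\, e^{tM^\top}e^{sM}.
\end{equation}
The first is the maximal amplification of \cite{NC,Grela}, an extreme quantity. The second is an averaged susceptibility. When $\Gamma\ge0$ it equals $N^{-1}\Tr(M^\top M)^{-1}$, the mean-square response to a constant unit force in a random direction.

\begin{theorem}\label{thm1}
Assume \eqref{stab}. For every $R\ge1$, with high probability,
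\begin{equation}\label{law}
\frac{c\,(1+\chi)^{-1/(2p-2)}}{\sqrt A}\ \le\ \rext\ \le\ \frac{K\min\{R,\ m^{1/(p-1)}\}}{\sqrt A}.
\end{equation}
\end{theorem}

In any family of matrices with $\chi$ and $m$ bounded, the threshold is therefore of order $A^{-1/2}$, whatever the eigenvalues. For example, adding a matrix $T_0$ of rank $o(N)$ does not change the limit of $\chi$, as long as \eqref{stab} persists. Such a $T_0$ can leave the spectrum untouched and make $A$ large, and then the basin shrinks as $A^{-1/2}$.

The lower bound is the deeper half. In the low-dimensional models of \cite{TTRD,BT}, the non-linearity feeds the amplified output back into the most sensitive input, and the threshold falls far below $A^{-1/2}$. By \eqref{law}, a random non-linearity in high dimension can do this only through $\chi$, even when the initial condition is chosen with full knowledge of $g$.

\subsection{Thresholds in the May-Wigner model}

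Let $X$ have independent $\mathcal N(0,1/N)$ entries, independent of $g$, and let $\mu=1+\eps$. We compare two linear parts.
\begin{enumerate}
\item The \textit{May-Wigner model} is $M=-\mu+X$.
\item The \textit{normal model} is $M=-\mu+X_0$, where $X_0$ is a real normal matrix, independent of $g$, with the same eigenvalues as $X$. This is the case $T_0=0$ of \cite{Grela}.
\end{enumerate}
Both lose linear stability at $\eps=0$. We take $0<\eps\le1/64$ and let $N\to\infty$ at fixed $\eps$.

\begin{theorem}[Extreme perturbations]\label{thm2}
For every $R\ge1$, with high probability,
\begin{equation}
\rext\asymp\eps^{\,p/(2p-2)}\quad\text{(May-Wigner model)},\qquad
\rext\asymp\Big(\log\frac1\eps\Big)^{-1/(2p-2)}\quad\text{(normal model)}.
\end{equation}
\end{theorem}

\begin{theorem}[Typical perturbations]\label{thm3}
In each model there is a deterministic $\rtyp(\eps)$ with the following property. Let $x(0)$ be uniform on the sphere of radius $r$, independent of $M$ and $g$. If $r<\rtyp$, then $x(t)\to0$ whp. If $r>\rtyp$, then for every $R$ the trajectory leaves the ball of radius $R$ whp. In the May-Wigner model
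\begin{equation}
\rtyp\asymp\begin{cases}\eps^{1/4},&p=2,\\ (\log1/\eps)^{-1/4},&p=3,\\ 1,&p\ge4.\end{cases}
\end{equation}
In the normal model $\rtyp\asymp1$ for every $p$.
\end{theorem}

The resilience gap of \cite{BFI} lies between the radii $r_\pm$ defined by $\xi'(r_-^2)=\xi(r_+^2)/r_+^2=\mu^2-1$. Hence $r_*\asymp\eps^{1/(2p-2)}$, and in the May-Wigner model
\begin{equation}
\rext\ll r_*\ll\rtyp\qquad\text{as }\eps\to0,
\end{equation}
for every $p$. Some trajectories escape from deep inside the region free of equilibria, while typical ones return from far outside it. For $p=2$ the orders are as follows.
\begin{center}
\begin{tabular}{l|c|c|c|c|c}
 & $\ A\ $ & $\chi$ & $\rext$ & $r_*$ (Ref.~\cite{BFI}) & $\rtyp$\\ \hline
May-Wigner\ \ & $\ \eps^{-1}\ $ & $\eps^{-1}$ & $\eps$ & $\eps^{1/2}$ & $\ \eps^{1/4}$\\
normal & $1$ & $\ \log(1/\eps)\ $ & $\ (\log1/\eps)^{-1/2}\ $ & -- & $1$
\end{tabular}
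\end{center}
For comparison, the classical estimate of Duhamel's formula by operator norms gives $\rext\ge cA^{-1/2}(\int_0^\infty\|e^{tM}\|dt)^{-1}$ for $p=2$. In the May-Wigner model this is only of order $\eps^2$.

The rest of the paper contains the proofs. We first follow one trajectory, then all trajectories at once, and finally specialize to the two models.

\subsection{Trajectories from a prescribed initial condition}

Assume \eqref{stab}. To prove that a probability tends to one, it is enough to do so along a further subsequence of any subsequence. The kernels $\Gamma_N$ are equicontinuous and decay exponentially, uniformly in $N$. We may thus assume that $\Gamma_N$ converges locally uniformly, and that $A_N$ and $\chi_N$ converge. From now on $\Gamma$, $A$, $\chi$ denote the limits. This changes the constants in \eqref{law} by a factor of at most two.

We use three elementary facts. Below, $K'$ may depend on any parameter except $N$ and the time step $h$.

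(i) The injective norm of $G^{(k)}$ is the maximum of the associated multilinear form over unit vectors. By a net argument, its moments are bounded uniformly in $N$, and the event $\mathcal E$ that all these norms are at most $K$ holds whp. On $\mathcal E$, the field $g$ is Lipschitz on each ball, uniformly in $N$, and $|g(x)|\le K|x|^2$ for $|x|\le1$.

(ii) By Duhamel's formula there is $r_0>0$, independent of $N$, such that on $\mathcal E$ the closed ball of radius $r_0$ lies in $\Omega_1$.

(iii) Let $g_R$ be $g$ composed with the radial projection onto the ball of radius $R$. Let $x^R(t)$ solve \eqref{ode} with $g_R$ in place of $g$. On the grid $\TT=\{0,h,2h,\dots,T\}$ define
\begin{equation}\label{scheme}
x_t=e^{tM}x_0+h\sum_{s\in\TT,\ 0<s<t}e^{(t-s)M}g_R(x_s).
\end{equation}
On $\mathcal E$, Gronwall's inequality gives, for all $|x_0|\le R$,
\begin{equation}\label{euler}
\sup_{t\le T}\big|x^R(t)-x_{h\lfloor t/h\rfloor}\big|\le K'h .
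\end{equation}

\subsubsection{Correlation function}

For kernels on $[0,\infty)^2$ put $(\Gamma*F)(t,s)=\int_0^t\int_0^s\Gamma(t-u,s-u')F(u,u')\,du'du$. Write $F\succeq0$ if $F$ is positive semidefinite. This property is preserved by pointwise products and by $F\mapsto\Gamma*F$.

The next statement is a dynamical mean-field equation of the kind introduced in \cite{SCS} and used in \cite{FPRU}. We prove it by sequential Gaussian conditioning, as in \cite{Bolt}.

\begin{proposition}\label{mf}
Let $x_0$ be deterministic with $|x_0|=r$. Suppose that $e^{tM}x_0\cdot e^{sM}x_0\to C_0(t,s)$ locally uniformly. There are $t_*\in(0,\infty]$ and a unique continuous solution on $[0,t_*)^2$ of
\begin{equation}\label{dmft}
C=C_0+\Gamma*\xi(C),
\end{equation}
with the following properties. We have $C\succeq0$, and $C\ge0$ pointwise if $C_0,\Gamma\ge0$. For every $T<t_*$, $x(t)\cdot x(s)\to C(t,s)$ in probability, uniformly on $[0,T]^2$. If $t_*<\infty$, then $C(t,t)$ is unbounded.
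\end{proposition}

\begin{proof}
Write $g(x)=\mathcal G\Phi(x)$, where $\Phi(x)=\bigoplus_k\sigma_kx^{\otimes k}$ and $\mathcal G$ is a matrix with independent $\mathcal N(0,1/N)$ entries. Fix $R>r$ and run \eqref{scheme}. Let $\hat x_t$ be the projection of $x_t$ onto the ball of radius $R$. Apply the Gram-Schmidt procedure to $\Phi(\hat x_h),\Phi(\hat x_{2h}),\dots$, adding an arbitrary new orthonormal vector at a degenerate step. This gives orthonormal vectors $e_1,e_2,\dots$; put $\zeta_i=\mathcal Ge_i$.

The vector $e_i$ is a function of $\zeta_1,\dots,\zeta_{i-1}$. Hence the $\zeta_i$ are independent $\mathcal N(0,\mathbf 1/N)$ vectors. Moreover $g_R(x_{ih})=\sum_{l\le i}\Lambda_{il}\zeta_l$, where $\Lambda$ is bounded and $(\Lambda\Lambda^\top)_{ij}=\xi(\hat x_{ih}\cdot\hat x_{jh})$. In probability,
\[
e^{tM}\zeta_i\cdot e^{sM}\zeta_j\to\delta_{ij}\Gamma(t,s),\qquad e^{tM}x_0\cdot e^{sM}\zeta_j\to0 .
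\]
Therefore
\[
x_t\cdot x_s=C_0(t,s)+h^2\sum_{0<u<t}\ \sum_{0<u'<s}\Gamma(t-u,s-u')\,\xi(\hat x_u\cdot\hat x_{u'})+o(1).
\]
By induction on time, $x_t\cdot x_s$ has a deterministic limit $C^h\succeq0$, which is non-negative if $C_0,\Gamma\ge0$.

By \eqref{euler}, $C^h$ is Cauchy as $h\to0$. Its limit $C^R$ is continuous and is the uniform limit in probability of $x^R(t)\cdot x^R(s)$. Let $t_R\le\infty$ be the first time at which $C^R(t,t)=R^2$. Up to that time the projection is inactive, so $C^R$ solves \eqref{dmft}. Continuous solutions on a square are unique by Gronwall's inequality. The $C^R$ therefore patch together, and $t_*=\sup_Rt_R$ has the stated properties.
\end{proof}

We say that $C$ \textit{escapes} if $C(t,t)$ is unbounded on $[0,t_*)$. In that case $x(t)$ leaves any fixed ball whp, so $\rext\le r$ whp for every $R$. Otherwise $t_*=\infty$ and $C$ is bounded.

\subsubsection{Amplification forces escape}

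We prove the upper bound in Theorem \ref{thm1}. We will twice use the following fact, which follows by induction. For $0<\eta<1$ and positive $a_k$,
\begin{equation}\label{growth}
a_{k+1}\ge b\,\eta^ka_k^p\ \ \text{for all }k\ge0\quad\text{and}\quad b\,a_0^{p-1}\ge\eta^{-1}\qquad\Longrightarrow\qquad a_k\ge\eta^{-k}a_0 .
\end{equation}

Choose $x_0$ of norm $r$ and $\tau_0\le t_0$ with $|e^{\tau_0M}x_0|=r\sqrt{A_N}=:a_0$. Pass to a subsequence on which $C_0$ exists. Since $C\succeq C_0$, the trajectory leaves the ball of radius $R$ whp if $r\sqrt A>R$. It remains to prove escape when $r\sqrt A\ge Km^{1/(p-1)}$.

Let $H_0=\R^N$ and $H_{k+1}=\R^{N\times N}\otimes H_k^{\otimes p}$, where matrices carry the inner product $N^{-1}\Tr B^\top B'$. Define $z_k(t)\in H_k$ by
\[
z_0(t)=e^{tM}x_0,\qquad z_{k+1}(t)=\sigma_p\int_0^te^{(t-u)M}\otimes z_k(u)^{\otimes p}\,du .
\]
Then $\dot z_{k+1}=Mz_{k+1}+f_k$, where $f_k=\sigma_p\mathbf 1\otimes z_k^{\otimes p}$ and $M$ acts by left multiplication on the first factor. The kernels $\langle z_k(t),z_k(s)\rangle$ converge locally uniformly to kernels $C_k\succeq0$ with $C_{k+1}=\sigma_p^2\,\Gamma*C_k^p$. By \eqref{dmft} and induction, $C\succeq C_k$ on $[0,t_*)^2$ for every $k$.

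Put $\eta=1/(40p)$ and $\ell_k=\eta^{k+1}/m$. We construct nested intervals $J_k\subset[0,t_0+1]$ of length $\ell_k$ and points $\tau_k\in J_k$ such that, with $a_k=|z_k(\tau_k)|$,
\begin{equation}\label{coherent}
|z_k(t)-z_k(\tau_k)|\le\frac{a_k}{4p}\qquad(t\in J_k).
\end{equation}
The interval $J_0=[\tau_0,\tau_0+\ell_0]$ has this property, because $e^\eta-1\le1/(4p)$.

Suppose that $J_k$ is given, and let $\varphi=|f_k(\tau_k)|=\sigma_pa_k^p$. By \eqref{coherent}, $|f_k(t)-f_k(\tau_k)|\le(e^{1/4}-1)\varphi\le\varphi/2$ on $J_k$. Let $\tau_{k+1}$ maximize $|z_{k+1}|$ on $J_k$. Integrating the equation for $z_{k+1}$ over $J_k$ gives
\[
\ell_k\varphi/2\le(2+m\ell_k)\,a_{k+1}\le3a_{k+1}.
\]
Hence $|\dot z_{k+1}|\le ma_{k+1}+3\varphi/2\le10a_{k+1}/\ell_k$ on $J_k$. Any subinterval of length $\eta\ell_k$ that contains $\tau_{k+1}$ can serve as $J_{k+1}$.

We have also shown that $a_{k+1}\ge(\sigma_p\eta/6m)\,\eta^ka_k^p$. If $a_0^{p-1}\ge6m/(\sigma_p\eta^2)$, then \eqref{growth} gives $a_k\ge\eta^{-k}a_0$, uniformly in $N$. Thus $\max_{t\le t_0+1}C_k(t,t)\to\infty$ as $k\to\infty$. This forces $t_*\le t_0+1$, so $C$ escapes. The upper bound in \eqref{law} is proved.

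\subsection{All trajectories at once}

To prove the lower bound we expand the trajectory in trees and bound each tree uniformly in the initial condition. Every vertex of a given degree carries the same tensor. The usual decoupling inequalities \cite{dlPG} make all $n$ vertices independent, but their constants grow faster than exponentially in $n$, which would destroy the sum over trees. We instead decouple one central vertex at a time.

\subsubsection{Tree diagrams}

Fix the grid $\TT$. A \textit{path} is a family $(y_t)_{t\in\TT}$ of vectors in $\R^N$. Let $U(t)$ be deterministic matrices, zero for $t\le0$. Suppose that for some $\alpha,\beta>0$ and all large $N$,
\begin{equation}\label{ab}
\max_{t\in\TT}\|U(t)\|\le\alpha,\qquad \sum_{t,s\in\TT}\frac1N\big|\Tr\,U(t)^\top U(s)\big|\le\beta^2 .
\end{equation}

A \textit{diagram} $D$ is a rooted plane tree. Each vertex $v$ has an output slot, numbered $0$, and $k_v\in[p,P]$ input slots. Each edge runs from a leaf or an output slot up to an input slot or to the root. The root and the leaves are not counted as vertices. We call them \textit{legs}, and each leg carries a path, its \textit{source}. The value of $D$ is computed from the leaves upwards.
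\begin{enumerate}
\item A leaf emits its source.
\item An edge turns a path $y$ into $t\mapsto\sum_sU(t-s)y_s$.
\item A vertex $v$ with $k$ inputs turns $y^1,\dots,y^k$ into $t\mapsto\lambda_v(t)G^{(k)}(y^1_t,\dots,y^k_t)$. The weights $\lambda_v(t)\in[0,1]$ are fixed.
\item The root pairs the arriving path $y$ with its source $y'$ to give $\sum_ty'_t\cdot y_t$.
\end{enumerate}
Each leg is of one of two types. The source of a \textit{free} leg is supported at a single time and has norm at most one. The source of a \textit{Gaussian} leg is centred Gaussian and independent of everything else. Its covariance is $\E\,y_{t,i}y_{s,j}=\delta_{ij}W(t,s)/N$, where $W\succeq0$ is fixed, may depend on the leg, and has diagonal at most one. Let $\|D\|$ be the supremum of the absolute value of $D$ over the sources of all free legs.

We write $Y\le y+o(1)$ if $\mathbb P(Y>y+\delta)\to0$ for every $\delta>0$. By fact (i), all norms of diagrams have moments bounded uniformly in $N$. For them the relation is equivalent to $\E(Y-y)_+\to0$, so it survives conditional expectation.

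\begin{proposition}\label{tree}
If $D$ has $n$ vertices, $d$ edges and $j$ Gaussian legs, then
\begin{equation}
\|D\|\le K^n\,\alpha^{d-n-j}\beta^{\,n+j}+o(1),
\end{equation}
where $K$ depends only on $P$.
\end{proposition}

The naive estimate is $\alpha^d$, up to a factor for each vertex. The proposition says that each vertex replaces one extreme factor $\alpha$ by the averaged factor $\beta$. Its proof needs two lemmas. The first is a version, with several times, of the Chevet-Gordon inequality \cite{Chevet,Gordon}.

\begin{lemma}\label{chevet}
Fix $k\le P$ and weights $\lambda(t)\in[0,1]$. There is a finite family $\mathcal W$ of positive semidefinite matrices with diagonal at most one, independent of $N$, with the following property. Let $\mathcal Y_0,\dots,\mathcal Y_k$ be deterministic sets of paths satisfying $|y_t|\le1$. Put
\[
\omega_i=\max_{W\in\mathcal W}\ \E\sup_{y\in\mathcal Y_i}\Big|\sum_t\gamma^W_t\cdot y_t\Big|,
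\]
where $\gamma^W$ is a Gaussian source with covariance $W$. Then, uniformly in the sets,
\[
\sup_{y^i\in\mathcal Y_i}\Big|\sum_t\lambda(t)\,y^0_t\cdot G^{(k)}(y_t^1,\dots,y^k_t)\Big|\le\sqrt{(k+1)2^k}\ \sum_{i=0}^k\omega_i+o(1).
\]
\end{lemma}

\begin{proof}
Call the sum $Z(y)$. The positive semidefinite matrices on $\TT$ with diagonal at most one form a compact set, covered by the open sets $\{Q':Q'\prec Q+\mathbf 1\}$. So there is a finite family $\mathcal Q$ of positive semidefinite matrices, with diagonal at most two, such that each Gram matrix $(y_t\cdot y_s)$ is dominated by a member of $\mathcal Q$.

Fix $Q_0,\dots,Q_k\in\mathcal Q$. Consider the cell of those $y$ for which the Gram matrix of $y^i$ is dominated by $Q_i$ for all $i$. Put
\[
W_i(t,s)=2^{-k}\lambda(t)\lambda(s)\prod_{l\ne i}Q_l(t,s),
\]
and let $\mathcal W$ consist of all matrices arising in this way. For $y,y'$ in the cell, write $Z(y)-Z(y')$ as a telescoping sum of $k+1$ terms and put $\Delta^i=y^i-y'^i$. The Schur product theorem gives
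\[
\E\big(Z(y)-Z(y')\big)^2\le\frac{(k+1)2^k}{N}\sum_i\sum_{t,s}W_i(t,s)\,\Delta^i_t\cdot\Delta^i_s .
\]
The right side is the variance of the increment of $\sqrt{(k+1)2^k}\sum_i\sum_t\gamma^{W_i}_t\cdot y^i_t$, with independent sources. By the Sudakov-Fernique inequality \cite{AT}, the expected supremum of $Z$ over the cell is at most $\sqrt{(k+1)2^k}\sum_i\omega_i$. The same holds for $-Z$.

Since $\operatorname{Var}Z(y)\le|\TT|^2/N$, each of these suprema is within $O(N^{-1/2})$ of its mean by Gaussian concentration \cite{AT}. The number of cells does not depend on $N$, and the claim follows.
\end{proof}

\begin{lemma}\label{decouple}
Let $D$ have $n\ge1$ vertices. Let $D^v$ be obtained by giving one vertex $v$ an independent copy of its tensor. If $\|D^v\|\le y+o(1)$, then $\|D\|\le3\sqrt n\,y+o(1)$.
\end{lemma}

\begin{proof}
Let $G'$ be an independent copy of the family $G=(G^{(k)})_k$. Put $\theta_v=-\sqrt n$ and $\theta_w=1/\sqrt n$ for $w\ne v$. For $0\le\tau\le1$, let $D_\tau$ be the diagram in which each vertex $w$ carries $G+\sqrt\tau\,\theta_wG'$.

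The families $G-\sqrt n\,G'$ and $G+G'/\sqrt n$ are independent. Hence $\|D_1\|$ has the law of
\[
(1+n)^{1/2}(1+1/n)^{(n-1)/2}\,\|D^v\|,
\]
and the prefactor is at most $3\sqrt n$. For fixed sources, Gaussian integration by parts gives
\[
D=\E_{G'}D_1-\sum_{\{w,w'\}:\,k_w=k_{w'}}\theta_w\theta_{w'}\int_0^1\E_{G'}D_\tau^{ww'}\,d\tau .
\]
Here the sum is over pairs of distinct vertices. To form $D^{ww'}_\tau$, replace the tensors at both $w$ and $w'$ by $e_{i_0}\otimes\dots\otimes e_{i_k}$, sum over the indices, and divide by $N$. It suffices to show that $\E\|D_\tau^{ww'}\|\to0$.

There are finitely many choices of times for the vertices and the free legs, so we fix them and drop the weights. The route from $w$ to $w'$ in the tree leaves $w$ through a slot $a$ and enters $w'$ through a slot $b$. The part of the diagram between them is a matrix $L$. The other branches deliver vectors $y_i$, $i\ne a$, to $w$, and vectors $y'_i$, $i\ne b$, to $w'$. The norms of $L$ and of these vectors are bounded by a polynomial in the injective norms of $G,G'$ and the norms of the Gaussian sources.

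If $a\ne b$, the contraction equals
\[
\frac1N\,(y'_a\cdot Ly_b)\prod_{i\ne a,b}y_i\cdot y'_i ,
\]
which is $O(1/N)$ in mean, uniformly in the free sources.

If $a=b$, then neither vertex lies above the other, so $a=b=0$. The contraction equals $N^{-1}\Tr L\,\prod_{i\ge1}y_i\cdot y_i'$. Let $o$ be the highest vertex on the route. The route uses two input slots of $o$, and it uses the output slot and one input slot of every other intermediate vertex. Thus $L=L_1^\top BL_2$. The matrix $B$ is the tensor at $o$ with a vector $u$ in its output slot and vectors in its remaining input slots. Each $L_i$ is a product of matrices $U(\cdot)$ and matrices $V$. Each $V$ is the tensor at an intermediate vertex with vectors in all slots but two, and its row index is the output index.

The trace of $L$ is multilinear in the $q$ vectors inserted along the route, where $q$ does not depend on $N$. We show that its supremum over all unit vectors is $o(N)$ in probability. Up to a factor $2^q$, we may restrict the vectors to a product of $\frac12$-nets of the sphere, with at most $5^{qN}$ points.

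Fix such a point and let $\Pi=\mathbf 1-uu^\top$. Replace every $V$ by $\Pi V$, obtaining $L_1',L_2'$. On the event that $G$ and $G'$ have bounded injective norms, this changes $L$ by a matrix of bounded rank and bounded norm, and $L_1',L_2'$ have bounded norms. Now $L_1',L_2'$ depend only on $\Pi G,\Pi G'$, where $\Pi$ acts on the output index. The matrix $B$ depends only on $u^\top G,u^\top G'$, which are independent of those. Its entries are independent centred Gaussians of variance $O(1/N)$.

Conditionally on $L_1',L_2'$ of bounded norm, $N^{-1}\Tr L_1'^\top BL_2'$ is therefore a centred Gaussian of variance $O(N^{-2})$. Its modulus exceeds $\delta$ with probability at most $2e^{-\delta^2N^2/K'}$. This beats the size of the net. The moment bounds then give $\E\|D^{ww'}_\tau\|\to0$, with a bound that is uniform in $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tree}]
We prove the bound by induction on $n$, with $K^n$ replaced by a number $\kappa(D)$ that depends only on the shape of the tree.

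For $n=0$ the diagram is one edge, and $\kappa=1$. If both legs are free, then $\|D\|\le\alpha$. If the leaf is Gaussian and the root is free, then $\|D\|=\max_t|\sum_sU(t-s)\gamma_s|$. For each $t$ the square of this norm concentrates around
\[
\sum_{s,s'}W(s,s')\,\frac1N\Tr\,U(t-s)^\top U(t-s')\le\beta^2 .
\]
The case of a Gaussian root and a free leaf is the same. If both legs are Gaussian, the value tends to zero.

For $n\ge1$ choose a centroid $v$, that is, a vertex whose removal leaves pieces with at most $n/2$ vertices each. The pieces $D_0,\dots,D_k$ are diagrams, each with a new leg where it met $v$. Let $b_i$ be the inductive bound on $\|D_i\|$ when the new leg is free. When the new leg is Gaussian, the bound is $b_i\beta/\alpha$.

The value of $D_i$ with source $y'$ on the new leg has the form $\sum_ty'_t\cdot y^i_t$. Let $\mathcal Y_i$ be the set of paths $y^i/(2b_i)$ obtained as the old free legs of $D_i$ vary. Condition on $G$ and on the old Gaussian sources. The bound with a free new leg shows that whp all paths in $\mathcal Y_i$ satisfy $|y_t|\le1$. The bound with a Gaussian new leg, averaged over its source, shows that $\omega_i\le\beta/(2\alpha)+o(1)$.

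We can now apply Lemma \ref{chevet} to the independent tensor at $v$ in $D^v$, and then Lemma \ref{decouple}. This gives
\[
\|D\|\le K_1\sqrt n\ \frac\beta\alpha\prod_{i=0}^kb_i+o(1),\qquad K_1=3(P+1)^{3/2}2^{3P/2}.
\]
The edges and the old Gaussian legs are shared out among the pieces, so the powers of $\alpha$ and $\beta$ are as claimed. We may take $\kappa(D)=K_1\sqrt n\prod_i\kappa(D_i)$.

Unfolding the recursion gives $\kappa(D)=K_1^n\prod_v\sqrt{n_v}$, where $n_v$ is the size of the piece of which $v$ was the centroid. Two pieces are either disjoint or nested, and nested pieces differ in size by a factor of at least two. So at most $n/2^i$ pieces have size in $[2^i,2^{i+1})$. Consequently
\[
\prod_vn_v\le2^{\,n\sum_{i\ge0}(i+1)2^{-i}}=16^n,\qquad \kappa(D)\le(4K_1)^n .\qedhere
\]
\end{proof}

\subsubsection{A ball inside the basin}

We prove the lower bound in Theorem \ref{thm1}. By the uniform exponential decay, we can choose $\delta>0$ such that, for large $N$,
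\[
\sup_{t\ge0}e^{\delta t}\|e^{tM}\|\le2\sqrt A,\qquad\iint e^{\delta(t+s)}|\Gamma(t,s)|\,dt\,ds\le1+\chi .
\]
Choose $T$ with $e^{-\delta T}\le r_0/2$, where $r_0$ is from fact (ii). Put $U(t)=e^{\delta t}e^{tM}$ for $t>0$. If $h$ is small enough, \eqref{ab} holds with $\alpha=2\sqrt A$ and $\beta^2=2(1+\chi)/h^2$.

Consider the scheme \eqref{scheme} with $g$ in place of $g_R$. For $t>0$, the vector $\tilde x_t=e^{\delta t}x_t$ satisfies
\[
\tilde x_t=U(t)x_0+h\sum_{s>0}U(t-s)\sum_k\sigma_ke^{-(k-1)\delta s}\,G^{(k)}(\tilde x_s,\dots,\tilde x_s).
\]
Iterating this relation expresses $\tilde x_t$ as a sum over trees. The sum is finite, with a number of terms independent of $N$, because time decreases strictly along each edge. Each leaf carries $x_0$ at time zero, and the vertex weights are $\lambda_v(s)=e^{-(k_v-1)\delta s}\mathbf 1_{s>0}$.

Let $|x_0|\le r$ and $a=r\alpha\le1$. A tree with $n$ vertices and $l$ leaves has $n+l$ edges, and $l\ge1+(p-1)n$. Apply Proposition \ref{tree} with all legs free. Uniformly in $x_0$ and $t$, the contribution of the tree has norm at most
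\[
(Kh)^nr^l\alpha^l\beta^n+o(1)\le a\,\big(Ka^{p-1}\sqrt{1+\chi}\big)^n+o(1).
\]
The step $h$ has cancelled. A tree is determined by the list of the numbers of children of its vertices and leaves, so there are at most $(P+1)^{Pn+1}$ trees with $n$ vertices. Hence, if
\[
a=c\,(1+\chi)^{-1/(2p-2)}
\]
with $c\le1/8$ small enough, the sum over all trees is at most $2a+o(1)$.

Thus whp $|x_t|\le3ae^{-\delta t}\le\frac38e^{-\delta t}$ for all $|x_0|\le r$ and all $t\in\TT$. In particular the scheme coincides with \eqref{scheme} for $R=1$. Take $h$ so small that the error in \eqref{euler} is at most $\min\{r_0,1\}/2$. Then $x^1(t)$ stays inside the unit ball up to time $T$, so it solves \eqref{ode}, and $|x(T)|\le r_0$. By fact (ii), $x_0\in\Omega_1\subset\Omega_R$. Since $r=a/(2\sqrt A)$, Theorem \ref{thm1} is proved. \hfill$\square$

\subsection{Threshold exponents}

\subsubsection{Linear input}

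We use the following known results, which hold almost surely as $N\to\infty$.
\begin{enumerate}
\item For every non-commutative polynomial, its normalized trace and its norm at $(X,X^\top)$ converge to its trace $\phi$ and its norm at $(\cc,\cc^*)$, where $\cc$ is a circular element \cite{Schultz}.
\item One has $\|\cc^n\|^2=(n+1)^{n+1}/n^n\le e(n+1)$ \cite{Larsen}. The trace of a word in $\cc,\cc^*$ is the number of non-crossing pairings that match each $\cc$ with a $\cc^*$ \cite{NS}.
\item The empirical eigenvalue distribution of $X$ tends to the uniform law on the unit disk \cite{TV}, and the spectral radius tends to one \cite{Geman}.
\end{enumerate}
We condition on $M$, and on the initial condition when it is random, and apply the preceding sections.

Let $\pi_n(t)=e^{-t}t^n/n!$. By Stirling's formula, $\pi_n(t)\le K(1+t)^{-1/2}$ for all $n$. Also, for every fixed $B$, $\sqrt t\,\pi_n(t)$ is bounded below by a positive constant when $t\ge1$ and $|n-t|\le B\sqrt t$.

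In the May-Wigner model, the exponential series and Jensen's inequality give
\[
\limsup_{N\to\infty}\|e^{tM}\|\le e^{-\eps t}\sum_n\pi_n(t)\sqrt{e(n+1)}\le e^{-\eps t}\sqrt{e(1+t)} .
\]
So \eqref{stab} holds and $A\le K/\eps$. In the normal model \eqref{stab} holds and $A=1$. The limiting kernel is
\begin{equation}\label{gamma}
\Gamma(t,s)=e^{-\eps(t+s)}\sum_{n\ge0}w_n\pi_n(t)\pi_n(s),
\end{equation}
with $w_n=\phi(\cc^{*n}\cc^n)=1$ in the May-Wigner model. In the normal model $w_n=1/(n+1)$, the mean of $|z|^{2n}$ over the disk. On the diagonal these are the Bessel laws of \cite{CM} and \cite{Grela}. Integration gives $\chi=\sum_nw_n\mu^{-2n-2}$, that is,
\begin{equation}\label{chi}
\chi=\frac1{\mu^2-1}\quad\text{(May-Wigner)},\qquad\chi=-\log(1-\mu^{-2})\quad\text{(normal)}.
\end{equation}
The lower bounds of Theorem \ref{thm2} now follow from Theorem \ref{thm1}.

Put $\nu=1/2$ in the May-Wigner model and $\nu=3/2$ in the normal model. Then
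\begin{align}
0<\Gamma(t,s)&\le\min\{1,\ K(1+t)^{-\nu}e^{-\eps t}\}&&\text{for all }t,s,\label{gup}\\
\Gamma(t,s)&\ge c\,(1+t)^{-\nu}&&\text{if }t,s\le2/\eps\text{ and }|t-s|\le3\sqrt t.\label{glow}
\end{align}
For \eqref{gup}, bound the sum in \eqref{gamma} by $\max_nw_n\pi_n(t)$, and note that $\pi_n(t)/(n+1)=\pi_{n+1}(t)/t$. For \eqref{glow}, keep the term $n=0$ when $t$ is bounded, and the terms with $|n-t|\le\sqrt t$ otherwise.

\subsubsection{Extreme perturbations}

A perturbation that stays coherent for a long time escapes at a small amplitude. To make this precise, define
\[
S_T=\{(t,s)\in[T,2T]^2:\ |t-s|\le\sqrt T\},\qquad I(T)=\int_0^T\frac{\min\{u,\sqrt u\}}{(1+u)^{\nu}}\,du .
\]
For $T\ge1$ we have $I(T)\asymp T$ in the May-Wigner model and $I(T)\asymp\log(1+T)$ in the normal model.

\begin{lemma}\label{strip}
Let $C_0\ge0$ and $1\le T\le1/\eps$. If $C$ does not escape and $C\ge q>0$ on $S_T$, then $q^{p-1}I(T)\le K$.
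\end{lemma}

\begin{proof}
Let $q_k$ be the minimum of $C$ on
\[
S^k=\big\{(t,s):\ (\tfrac32-2^{-k-1})T\le t,s\le2T,\ \ |t-s|\le2^{-k}\sqrt T\big\},
\]
so that $S^0=S_T$. Suppose that $(t,s)\in S^{k+1}$, $0\le u\le4^{-k-1}T$ and $0\le u-u'\le\min\{u,\sqrt u\}$. Then $(t-u,s-u')\in S^k$. Restricting the integral in \eqref{dmft} to these $(u,u')$ and using \eqref{glow}, we get
\[
q_{k+1}\ge c\,I(4^{-k-1}T)\,q_k^p\ge c\,I(T)\,16^{-k}q_k^p .
\]
The last step uses $I(\lambda T)\ge\lambda^2I(T)$ for $\lambda\le1$, which follows by rescaling $u$. If $cI(T)q^{p-1}\ge16$, then $q_k\to\infty$ by \eqref{growth}. This is impossible, because $q_k\le C(2T,2T)$.
\end{proof}

We prove the upper bounds of Theorem \ref{thm2}. Put $T=1/\eps\geq 64$.

\textit{Normal model.} Choose an eigenvalue of $X_0$ that tends to $1$. Take $x_0$ of norm $r$ in the corresponding real invariant line or plane. Then $|(X_0-1)x_0|\to0$, so $C_0(t,s)=r^2e^{-\eps(t+s)}$. This is at least $e^{-4}r^2$ on $S_T$. By Lemma \ref{strip}, $C$ escapes once $r^{2p-2}\log(1/\eps)>K$.

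\textit{May-Wigner model.} Let $v$ be an independent uniform unit vector, and take
\[
x_0=r\,\frac{e^{TX^\top}v}{|e^{TX^\top}v|}.
\]
Quadratic forms in $v$ concentrate around normalized traces. Hence
\begin{equation}\label{seed}
C_0(t,s)=r^2e^{-\eps(t+s)}\ \frac{\sum_{a,b,k,l}\pi_a(T)\pi_b(t)\pi_k(s)\pi_l(T)\ \phi(\cc^a\cc^{*b}\cc^k\cc^{*l})}{\sum_a\pi_a(T)^2}.
\end{equation}
The trace vanishes unless $a+k=b+l$, and then it equals $1+\min\{a,b,k,l\}$; see \cite{KMRS}. Indeed, the number of pairs that join the first two blocks determines the pairing, and it ranges from $\max\{0,b-k\}$ to $\min\{a,b\}$. In particular $C_0\ge0$.

For $(t,s)\in S_T$, keep the terms in which $|a-T|$, $|b-t|$ and $|k-s|$ are at most $\sqrt T$ and $l=a+k-b$. Then $|l-T|\le4\sqrt T$, so all four indices are at least $T/2$. There are at least $cT^{3/2}$ such terms, each at least $cT^{-2}\cdot T$. The denominator is at most $KT^{-1/2}$. Therefore
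\[
C_0\ge c\,r^2T\qquad\text{on }S_T .
\]
This also shows that $A\asymp1/\eps$. By Lemma \ref{strip}, $C$ escapes once $(r^2T)^{p-1}T>K$, that is, once $r^{2p-2}>K\eps^p$. Theorem \ref{thm2} is proved. \hfill$\square$

\subsubsection{Typical perturbations}

For a uniformly random direction we have $C_0=r^2\Gamma$. Denote the solution of \eqref{dmft} by $C^{(r)}$, and define
\begin{equation}
\rtyp=\sup\{r:\ C^{(r)}\text{ does not escape}\}.
\end{equation}
We use a comparison principle. Suppose that $F\ge0$ is bounded on $[0,\infty)^2$ and $F\ge r^2\Gamma+\Gamma*\xi(F)$. Then the Picard iterates started from zero increase to a continuous solution that lies below $F$. By uniqueness, $C^{(r)}\le F$, and $C^{(r)}$ does not escape.

\textit{The threshold is sharp.} For $r>\rtyp$ the claim follows from Proposition \ref{mf}. Let $r<\rtyp$, and choose $r'>r$ such that $C'=C^{(r')}$ is bounded. Put $\lambda=(r/r')^2<1$. The comparison principle with $F=\lambda C'$ gives $C^{(r)}\le\lambda C'$.

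Let $\mathcal KF=\Gamma*(F\,\xi(C')/C')$. Then $\mathcal KC'\le C'$ and $C^{(r)}\le r^2\Gamma+\lambda\mathcal KC^{(r)}$. Iterating,
\[
C^{(r)}\le r^2\sum_{j<k}\mathcal K^j\Gamma+\lambda^kC'\qquad\text{for every }k .
\]
Each $\mathcal K^j\Gamma(t,t)$ tends to zero as $t\to\infty$, since $\Gamma$ decays exponentially and $\xi(C')/C'$ is bounded. Letting $t\to\infty$ and then $k\to\infty$ gives $C^{(r)}(t,t)\to0$. So at some fixed time the trajectory lies whp in the ball of radius $r_0$, and it converges to zero by fact (ii).

\textit{Lower bounds.} We claim that if $0\le V(t,s)\le\min\{f(t),f(s)\}$, then
\begin{equation}\label{kato}
\Gamma*(V\Gamma)\le2\|f\|_{L^1}\,\Gamma .
\end{equation}
By symmetry let $s\le t$. Insert \eqref{gamma} twice, with indices $j$ and $l$, and put $n=j+l+1$. We use
\[
\int_0^s\pi_j(s-u)\pi_l(u)\,du=\pi_n(s),\qquad w_jw_l\le2w_n,\qquad\sum_{j+l=n-1}\pi_j(t-u)\pi_l(u)=\pi_{n-1}(t).
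\]
These give
\[
\Gamma*(V\Gamma)(t,s)\le2\|f\|_{L^1}\,e^{-\eps(t+s)}\sum_{n\ge1}w_n\pi_n(s)\pi_{n-1}(t).
\]
With $\rho_n=\pi_n(s)\pi_n(t)$ we have $\pi_n(s)\pi_{n-1}(t)=\sqrt{s/t}\,\sqrt{\rho_n\rho_{n-1}}$, and $w_n\le\sqrt{w_nw_{n-1}}$. The Cauchy-Schwarz inequality bounds the last sum by $\sum_nw_n\rho_n$, which proves \eqref{kato}.

Now let $2r^2\le1$ and $F=2r^2\Gamma$. By \eqref{gup}, $V=\xi(F)/F$ satisfies the hypothesis of \eqref{kato} with $f(t)=Kr^{2p-2}(1+t)^{-\nu(p-1)}e^{-\eps t}$. If $\|f\|_{L^1}\le1/4$, then $F\ge r^2\Gamma+\Gamma*\xi(F)$. Therefore
\[
\rtyp^{\,2p-2}\ge c\,\Big(\int_0^\infty(1+t)^{-\nu(p-1)}e^{-\eps t}\,dt\Big)^{-1}.
\]
In the May-Wigner model the integral is of order $\eps^{-1/2}$ for $p=2$ and of order $\log(1/\eps)$ for $p=3$. In all other cases it is of order one. These are the lower bounds of Theorem \ref{thm3}.

\textit{Upper bounds.} Suppose that $C=C^{(r)}$ does not escape. By \eqref{glow}, $C\ge r^2\Gamma\ge cr^2T^{-\nu}$ on $S_T$. Lemma \ref{strip} with $T=1$ gives $r\le K$ in all cases. In the May-Wigner model with $p=2$, the lemma with $T=1/\eps$ gives $r^2\le K\eps^{1/2}$.

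There remains the May-Wigner model with $p=3$. Define
\[
\mathfrak m_k=r^2+\sum_{j<k}\iint_{S_{4^j}}\xi(C),
\]
and let $4^k\le1/\eps$. Take $(t,s)\in S_{4^k}$, and let $(u,u')$ be the origin or a point of $S_{4^j}$ with $j<k$. Then $t-u$ and $s-u'$ lie in $[4^k/2,\,2\cdot4^k]$ and differ by at most $2^{k+1}$. So $\Gamma(t-u,s-u')\ge c2^{-k}$ by \eqref{glow}. The strips are disjoint, so \eqref{dmft} gives
\[
C\ge c\,2^{-k}\mathfrak m_k\qquad\text{on }S_{4^k}.
\]
By Lemma \ref{strip}, $\mathfrak m_k\le K$. Since $S_{4^k}$ has area at least $8^k$, we also get $\mathfrak m_{k+1}\ge\mathfrak m_k+c\,\mathfrak m_k^3$. Together these give $\mathfrak m_k^{-2}-\mathfrak m_{k+1}^{-2}\ge c$. Summing over $k$, we find $r^{-4}=\mathfrak m_0^{-2}\ge c\log(1/\eps)$. Theorem \ref{thm3} is proved. \hfill$\square$

The three cases of Theorem \ref{thm3} have a familiar interpretation. Near the diagonal, the May-Wigner kernel \eqref{gamma} behaves as a one-dimensional heat kernel, with $t-s$ as space and $t+s$ as time. Equation \eqref{dmft} then resembles the semilinear heat equation, whose critical Fujita exponent in one dimension is $3$ \cite{Fujita,Hayakawa}. The last two arguments are modelled on that theory.

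\subsection{Conclusions}

For a bounded, uniformly stable linear part and an independent Gaussian polynomial non-linearity, we have bounded the distance to the boundary of the basin from both sides in terms of the maximal transient amplification. In the May-Wigner model and in its normal counterpart the lower bound is attained up to constants:
\[
\rext\asymp A^{-1/2}\chi^{-1/(2p-2)} .
\]
The two models have the same eigenvalues and the same non-linearity. Yet as the instability is approached, one basin closes as a power of $\eps$ and the other only logarithmically. In this setting the hypothesis of \cite{Grela} holds: non-orthogonality is what shrinks the basin.

The gap between extreme and typical perturbations is large. In the May-Wigner model $\rext/\rtyp\to0$ as $\eps\to0$, so probing the system in random directions greatly overestimates its resilience. When the leading non-linearity has degree four or more, the typical threshold does not even tend to zero at the tipping point. The distance to the nearest other equilibrium lies between the two thresholds and matches neither.

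We have not determined the constants in the threshold laws, the regime in which $\eps$ tends to zero with $N$, or the fate of a trajectory after it leaves a fixed large ball. Non-Gaussian and structured non-linearities, such as those of Lotka-Volterra type, also remain open.

\begin{thebibliography}{99}
\bibitem{TTRD} L. N. Trefethen, A. E. Trefethen, S. C. Reddy and T. A. Driscoll, Science \textbf{261}, 578 (1993).
\bibitem{BT} J. S. Baggett and L. N. Trefethen, Phys. Fluids \textbf{9}, 1043 (1997).
\bibitem{May} R. M. May, Nature \textbf{238}, 413 (1972).
\bibitem{NC} M. G. Neubert and H. Caswell, Ecology \textbf{78}, 653 (1997).
\bibitem{TA} S. Tang and S. Allesina, Front. Ecol. Evol. \textbf{2}, 21 (2014).
\bibitem{Grela} J. Grela, \textit{What drives transient behaviour in complex systems?}, arXiv:1705.08758.
\bibitem{CM} J. T. Chalker and B. Mehlig, Phys. Rev. Lett. \textbf{81}, 3367 (1998).
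\bibitem{EKR} L. Erd\H{o}s, T. Kr\"uger and D. Renfrew, SIAM J. Math. Anal. \textbf{50}, 3271 (2018).
\bibitem{TNV} W. Tarnowski, I. Neri and P. Vivo, \textit{Universal transient behavior in large dynamical systems on networks}, arXiv:1906.10634.
\bibitem{BO} G. Bondanelli and S. Ostojic, \textit{Coding with transient trajectories in recurrent neural networks}, arXiv:1811.07592.
\bibitem{AC} M. Asllani and T. Carletti, Phys. Rev. E \textbf{97}, 042302 (2018).
\bibitem{BFI} S. Belga Fedeli, Y. V. Fyodorov and J. R. Ipsen, \textit{Nonlinearity-generated resilience in large complex systems}, arXiv:2008.04622.
\bibitem{FK} Y. V. Fyodorov and B. A. Khoruzhenko, Proc. Natl. Acad. Sci. USA \textbf{113}, 6827 (2016).
\bibitem{FPRU} S. J. Fournier, A. Pacco, V. Ros and P. Urbani, \textit{Non-reciprocal interactions and high-dimensional chaos: comparing dynamics and statistics of equilibria in a solvable model}, arXiv:2503.20908.
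\bibitem{SCS} H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. \textbf{61}, 259 (1988).
\bibitem{Bolt} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{dlPG} V. H. de la Pe\~na and E. Gin\'e, \textit{Decoupling: From Dependence to Independence} (Springer, 1999).
\bibitem{Chevet} S. Chevet, S\'eminaire sur la g\'eom\'etrie des espaces de Banach 1977--1978, Exp. 19 (\'Ecole Polytechnique, 1978).
\bibitem{Gordon} Y. Gordon, Israel J. Math. \textbf{50}, 265 (1985).
\bibitem{AT} R. J. Adler and J. E. Taylor, \textit{Random Fields and Geometry} (Springer, 2007), Chap. 2.
\bibitem{Schultz} H. Schultz, Probab. Theory Relat. Fields \textbf{131}, 261 (2005).
\bibitem{Larsen} F. Larsen, J. Operator Theory \textbf{47}, 197 (2002).
\bibitem{NS} A. Nica and R. Speicher, \textit{Lectures on the Combinatorics of Free Probability} (Cambridge University Press, 2006).
\bibitem{TV} T. Tao and V. Vu, Ann. Probab. \textbf{38}, 2023 (2010).
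\bibitem{Geman} S. Geman, Ann. Probab. \textbf{14}, 1318 (1986).
\bibitem{KMRS} T. Kemp, K. Mahlburg, A. Rattan and C. Smyth, \textit{Enumeration of non-crossing pairings on bit strings}, arXiv:0906.2183.
\bibitem{Fujita} H. Fujita, J. Fac. Sci. Univ. Tokyo Sect. I \textbf{13}, 109 (1966).
\bibitem{Hayakawa} K. Hayakawa, Proc. Japan Acad. \textbf{49}, 503 (1973).
\end{thebibliography}

\end{document}
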